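# Stranded points in stochastic mean-shift clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic mean-shift (SMS) moves one uniformly drawn point at a time. It is known to gather any data set of diameter less than the bandwidth $h$ into one cluster. We show that this guarantee extends much less well than it does for blurring mean-shift (BMS). Take $n$ independent points from a distribution whose support is compact and convex, does not fit in a ball of radius $h$, and is mapped by one mean-shift step to a set of diameter less than $h$. Then BMS, and SMS with indices drawn without replacement, return one cluster except with exponentially small probability. We prove that SMS leaves a false cluster with probability at least $c/\log n$ for large $n$, in every dimension and for every truncated convex $C^1$ profile. The bound also holds for some non-convex supports, and one such example with uniform weights attains it. Still with uniform weights, we give radially non-increasing densities on $\mathbb R^d$ for which, with probability tending to one as $d\to\infty$, BMS returns one cluster and SMS returns $e^{d/100+o(d)}$ clusters whenever $100^d\le n\le\exp(e^{d/100})$.

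## 1. Introduction

Mean-shift clustering moves data points towards weighted averages of their neighbours (Fukunaga and Hostetler, 1975). In its blurring version, BMS, all points move together and the averages are taken over the moved points (Cheng, 1995). The convergence of BMS was studied by Chen (2015) and by Yamasaki and Tanaka (2024). Its statistical behaviour is less well understood than that of ordinary mean-shift (Arias-Castro and Qiao, 2022).

Lapidot, Sepulcre and Trigano (2025), cited below as LST, proposed *stochastic mean-shift* (SMS), which moves one uniformly drawn point per step. They proved that clusters form almost surely. Their Theorem 3 states that a data set of diameter less than the bandwidth converges to one point. A variant with random bandwidth is studied by Trigano et al. (2026).

With uniform weights, SMS is the asynchronous Hegselmann–Krause model. Touri and Langbort (2014) proved its almost sure convergence, and Berenbrink et al. (2022) bounded its convergence time. Ye and Goel (2026) settled the worst-case time of the synchronous model on the line. These results concern whether and when the dynamics settles. They do not say whether the final clusters are the right ones.

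That question arises from LST. One of their motivations for random updates is to avoid false modes. Yet on mixtures of three Gaussians they report between 6.2 and 7.1 clusters on average for SMS, against 3.5 to 3.9 for BMS. The largest count occurs on the largest sample. They attribute the excess to outlying points that move little.

In this work we prove that false clusters are a cost of drawing indices with replacement, and that more data removes them very slowly. We consider distributions that one mean-shift step contracts to diameter less than $h$, but whose support does not fit in a ball of radius $h$ (Definition 2). On these, BMS and SMS without replacement fail with probability $e^{-\Omega(n)}$. SMS fails with probability $\Omega(1/\log n)$, and this order is attained in an example. We then show that, with uniform weights, SMS can produce exponentially many clusters from one unimodal density, up to sample sizes doubly exponential in the dimension.

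The mechanism is that a point may wait for its first draw until all its neighbours have left. The logarithm comes from coupon collecting: when the last coupon is found, about $\log n$ coupons have been seen only once (see Newman and Shepp, 1960, and Foata et al., 2001). Small groups left behind by the bulk are also known in pairwise compromise models (Ben-Naim et al., 2003). We know of no earlier lower bound of the present kind for SMS.

Section 2 describes the algorithms and the data. Section 3 gives the lower bound and its sharpness. Section 4 treats explicit densities and high dimension, and Section 5 treats data with many clusters. The proofs are in the supplementary material.

## 2. Description of the algorithms and of the data

Table 1 collects the notation. The positive constants $c,C$ may change from line to line. Except in Theorem 2 and its proof, they may depend on the distribution, the profile and $h$, but never on $n$.

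*Table 1: Main notation.*

| Notation | Meaning |
|---|---|
| $B(x,r)$, $\bar B(x,r)$ | open and closed Euclidean balls |
| $X_1,\dots,X_n$ | independent sample from a distribution $P$ on $\mathbb R^d$ |
| $x_1,\dots,x_n$ | current positions of the sample points |
| $\Sigma$, $H$, $\Delta$ | support of $P$, its convex hull, its diameter |
| $w(x,y)$ | weight that $x$ gives to $y$ |
| $S(x;\nu)$ | weighted mean of the measure $\nu$, seen from $x$ |
| $Y_1,\dots,Y_n$ | the sample in reverse order of first draws |

We use the same class of kernels as LST.

**Definition 1.** A *profile* is a convex $C^1$ function $k:[0,1]\to\mathbb R_+$ with $k'<0$ on $[0,1)$. Its weights are $w(x,y)=\omega(\|x-y\|)$, where $\omega(s)=-k'(s^2/h^2)$ for $s<h$ and $\omega(s)=0$ for $s\ge h$.

We normalise $k(1)=0$ and $\omega(0)=1$, which does not change the algorithms. The function $\omega$ is non-increasing, and positive on $[0,h)$. The class contains the biweight, triweight and quadweight profiles. It also contains $k(t)=1-t$, which gives *uniform weights*. We say that $x$ *sees* $y$ if $\|x-y\|<h$.

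### 2.1. Reminders on BMS and SMS

For a finite measure $\nu$, put
$$S(x;\nu)=\frac{\int w(x,y)\,y\,\nu(dy)}{\int w(x,y)\,\nu(dy)}.$$
To *update* point $i$ is to replace $x_i$ by $S(x_i;\sum_j\delta_{x_j})$. Initially $x_i=X_i$. We compare three algorithms.

- **BMS** updates all points simultaneously at each iteration.
- **SMS** updates one index per step, drawn uniformly and independently of the sample and of the past.
- **Reshuffled SMS** also updates one point at a time. It proceeds in sweeps, each following a fresh uniform permutation of the indices.

An algorithm *returns $M$ clusters* if all points converge and there are $M$ distinct limits. A point is *stranded* if it never moves and, from some step on, sees no other point.

We realise SMS by giving the points independent Poisson clocks of rate one. A point is drawn when its clock rings. The order of first draws is independent of the sample, so $Y_1,\dots,Y_n$ are independent with law $P$. At any time, the *undrawn* points form an initial segment $Y_1,\dots,Y_j$.

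### 2.2. Contracting distributions

**Definition 2.** Let $P$ have compact support $\Sigma$.

1. $P$ is *contracting* if there is a compact convex set $C_0$ of diameter less than $h$ such that
$$\operatorname{dist}(x,\Sigma\cap C_0)<h\quad\text{and}\quad S(x;P)\in C_0\qquad\text{for every }x\in H.$$
2. $P$ is *wide* if $\Sigma$ is not contained in a closed ball of radius $h$.

If $\Sigma$ is convex, the first property just says that the image of $\Sigma$ under $S(\cdot\,;P)$ has diameter less than $h$. Indeed, one can take for $C_0$ the closed convex hull of that image.

For a contracting $P$, compactness lets us fix $\delta>0$ with
$$\operatorname{diam}C_0+5\delta\le h,\qquad \operatorname{dist}(x,\Sigma\cap C_0)\le h-3\delta\quad(x\in H).$$
Let $C_1$ and $C_2$ be the closed $\delta$- and $2\delta$-neighbourhoods of $C_0$, and put $g=\omega(h-\delta)>0$. Both sets are convex. Any two points of $C_2$ give each other weight at least $g$.

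Cover $\Sigma\cap C_0$ by open balls $A_1,\dots,A_b$ of radius $\delta$ centred in it. These balls lie in $C_1$ and have positive probability. Moreover,
$$\text{every }x\in H\text{ gives weight at least }g\text{ to all points of some }A_l.\tag{1}$$
In particular $\int w(x,y)P(dy)\ge w_0:=g\min_lP(A_l)>0$ on $H$.

## 3. Theoretical results

The dimension and the profile are arbitrary in Sections 3.1 and 3.2.

### 3.1. Algorithms that move every point in each sweep

The first lemma is known for BMS (Cheng, 1995; Chen, 2015) and for SMS (LST, Theorem 3). We include a short proof covering all three algorithms.

**Lemma 1.** *If the points have diameter less than $h$, each of the three algorithms returns one cluster almost surely.*

Call a finite family of points *typical* if its empirical measure $\nu$ gives $\int w(x,y)\nu(dy)>0$ and $S(x;\nu)\in C_1$ for all $x\in H$.

**Lemma 2.** *Let $P$ be contracting and $\gamma>0$. There are $c,C>0$ such that, with probability at least $1-Ce^{-cj}$, the empirical measure $\nu$ of $j$ independent points satisfies*
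$$\int w(x,y)\nu(dy)\ge w_0/2,\qquad \|S(x;\nu)-S(x;P)\|\le\gamma\qquad(x\in H).$$
*In particular, $j$ independent points are typical with probability at least $1-Ce^{-cj}$.*

**Proposition 1.** *If $P$ is contracting, BMS and reshuffled SMS each return one cluster with probability at least $1-Ce^{-cn}$.*

### 3.2. A lower bound for SMS

SMS gathers most of the sample within a linear number of steps.

**Lemma 3.** *Let $P$ be contracting and $r,\eta>0$. There are deterministic times $t_0=t_0(n)$, bounded in $n$, such that for large $n$ the following hold at time $t_0$ with probability at least $1-\eta$:*

1. *all drawn points lie in $C_1$;*
2. *at least $(1-\eta)n$ drawn points lie within distance $r$ of the mean $z$ of the drawn points;*
3. *at least $\sqrt n$ points are undrawn.*

The next lemma is deterministic. It bounds how far the remaining points can drag such a core.

**Lemma 4.** *Let $0<g\le1$ and $n\ge4/g$. Consider single-point updates numbered $m=0,1,\dots$, during which all points stay within distance $\Delta$ of a point $z$. Let $Z_0\subseteq Z_1\subseteq\cdots$ be sets of indices with $|Z_0|\ge n/2$, and let $N_0\ge N_1\ge\cdots$. Suppose that every step $m<\ell$, with drawn index $i$, is of one of two types:*

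- *$i\notin Z_{m+1}=Z_m$;*
- *$Z_{m+1}=Z_m\cup\{i\}$, and $x_i$ gives weight at least $g$ to each point of $Z_m$ and sees at most $N_m$ points outside $Z_m$.*

*Let $r_m$ be the largest distance from $z$ to a point of $Z_m$ after $m$ steps. Then*
$$r_\ell\le r_0+\frac{32\Delta}{g^2}\Big(\frac{N_0}{n}+\frac1{n^2}\sum_{m<\ell}N_m\Big).$$

We can now state the main result.

**Theorem 1.** *Let $P$ be contracting and wide. There are $c>0$ and $n_0$ such that, for every $n\ge n_0$,*
$$\mathbb P(\text{SMS returns two clusters, one of which is a stranded point})\ \ge\ \frac{c}{\log n}.$$

By Proposition 1, the loss is not caused by randomness or by updating one point at a time. It is caused by drawing with replacement.

### 3.3. Sharpness of the rate

**Proposition 2.** *Take $d=1$, $h=1$, uniform weights, and*
$$P=0.98\,\mathrm{Unif}[-\tfrac14,\tfrac14]+0.01\,\delta_{9/8}+0.01\,\delta_{-9/8}.$$
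*Then $P$ is contracting and wide, and SMS fails to return one cluster with probability $\Theta(1/\log n)$.*

## 4. Results and discussion on explicit densities

### 4.1. Unimodal densities in fixed dimension

Theorem 1 does not need isolated outliers. Consider the triangular density $(1-|x|)_+$ with uniform weights and $h<1$. It is wide. The map $S(\cdot\,;P)$ is odd and non-decreasing, and $S(1;P)=1-2h/3$. Its image has diameter $2-4h/3$, so Theorem 1 applies for every $h\in(6/7,1)$.

For any profile and dimension, the theorem also applies to $\mathcal N(0,\sigma^2I)$ conditioned on $\bar B(0,R)$, provided that $h<R<3h/2$ and $\sigma$ is small enough. To check this, fix $R-h<\rho'<\rho<h/2$. Every $x\in\bar B(0,R)$ gives weight bounded below to some ball of fixed radius inside $B(0,\rho')$. The share of its total weight outside $B(0,\rho)$ is therefore $O(e^{-(\rho^2-\rho'^2)/2\sigma^2})$. Hence $\|S(x;P)\|\le\rho+o(1)$ uniformly as $\sigma\to0$.

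### 4.2. Influence of the dimension

In high dimension, points can be stranded in many directions at once, and failure becomes the typical outcome.

Take $h=1$ and uniform weights. Let $Q$ and $Q'$ be uniform on $B(0,0.45)$ and $B(0,1.44)$ in $\mathbb R^d$. Let $p=Q(B(x,1))$ for $\|x\|=1.44$, and put
$$\eta=p\,e^{d/100},\qquad P_d=(1-\eta)Q+\eta Q'.$$
The proof shows that $\eta\le3^{-d}$. Thus $P_d$ is one uniform ball with a faint background, and its density is radially non-increasing.

**Theorem 2.** *Take $h=1$ and uniform weights. Let $n=n(d)$ satisfy $100^d\le n\le\exp(e^{d/100})$, and sample $n$ points from $P_d$. With probability tending to one as $d\to\infty$:*

1. *BMS returns one cluster;*
2. *SMS strands $e^{d/100+o(d)}$ points and gathers all the others into one cluster.*

The exponent is the same over this whole range of sample sizes. At $n=100^d$, the number of false clusters is a positive power of $n$. We have not optimised the constants.

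### 4.3. Effect on the evaluation criteria

A stranded point ends at distance at least $h$ from every other point, so merging clusters closer than $h$ does not remove it. Stranded points form a vanishing fraction of the sample in the events above, but they change the estimated number of clusters.

They also affect the average cluster purity used by LST, which weights all clusters equally. A singleton has purity one. For example, three clusters of purity $0.86$ and three singletons have average purity $0.93$.

## 5. Application to data with many clusters

In tasks such as speaker clustering the number of groups is large, and each group can lose a point.

**Corollary 1.** *Let $P$ be contracting and wide. Take $M$ translates of $P$ whose supports have convex hulls at mutual distance at least $h$. Draw $N\ge n_0$ points from each, and call a run successful if each group converges to a single point.*

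1. *BMS and reshuffled SMS each succeed with probability at least $1-CMe^{-cN}$.*
2. *SMS succeeds with probability at most $\exp(-cM/\log N)$, and strands at least $cM/\log N$ points on average.*
3. *In the setting of Proposition 2, SMS succeeds with probability at least $1-CM/\log N$.*

Thus $O(\log M)$ points per group suffice for BMS to succeed with probability $1/2$. Among sample sizes $N\ge n_0$, SMS needs $e^{\Omega(M)}$ points per group. In the setting of Proposition 2, $e^{O(M)}$ points also suffice.

## 6. Conclusion

For BMS, the one-cluster guarantee extends to all contracting distributions with exponentially small error. For SMS, the error is at least of order $1/\log n$ as soon as such a distribution is wide, and this order is attained. Drawing the indices without replacement restores the exponential bound at the same cost per update.

Contracting distributions have support of diameter less than $3h$. Theorem 1 therefore does not cover untruncated Gaussian mixtures such as those simulated by LST. It remains open whether the same lower bound holds for every wide distribution.

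# Supplementary material

Updates are convex combinations, so all points stay in $H$. We will also use the following form of Doob's inequality. If $\xi_1,\dots,\xi_N$ are exchangeable and take values in $\{0,1\}$, their running means form a reverse martingale. Hence
$$\mathbb P\Big(\max_{j\le N}\frac{\xi_1+\dots+\xi_j}{j}\ge\lambda\Big)\le\frac{\mathbb E\xi_1}{\lambda}.\tag{2}$$

## Proof of Lemma 1

Let $D<h$ be the initial diameter. The convex hull of the points never grows. So every update gives every point a share at least $\theta=\omega(D)/n$ of the total weight.

Consider one BMS iteration, or $n$ consecutive updates in which each index appears once. Let $K$ be the convex hull at the start, and let $y$ be the starting position of the point updated last (of any point, for BMS). All the updates use $y$, so all new positions lie in $\theta y+(1-\theta)K$. The diameter is thus multiplied by at most $1-\theta$.

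Such blocks occur infinitely often, almost surely in the case of SMS. The nested hulls therefore shrink to a point. ∎

## Proof of Lemma 2

Intersections of an open or closed ball with a half-space form a class of finite VC dimension. By Vapnik and Chervonenkis (1971), for each $\varepsilon>0$ we have $|\nu(A)-P(A)|\le\varepsilon$ on this whole class with probability at least $1-Ce^{-cj}$.

Now $w(x,y)=\int_0^1\mathbf 1\{w(x,y)>s\}\,ds$ is an average of indicators of balls. On the bounded set $\Sigma$, each coordinate of $y$ is a constant plus an integral, over a bounded interval, of indicators of half-spaces. So the numerator and denominator of $S(x;\nu)$ differ from those of $S(x;P)$ by $O(\varepsilon)$, uniformly in $x$.

The denominator for $P$ is at least $w_0$, so a small $\varepsilon$ gives both bounds. Typicality follows by taking $\gamma=\delta$. ∎

## Proof of Proposition 1

If the sample is typical, one BMS iteration puts it in $C_1$, and Lemma 1 applies.

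For reshuffled SMS, it suffices to show that the first sweep puts every point in $C_2$. Each event used below fails with probability at most $Ce^{-cn}$.

By (1), a share at least $w_0$ of the weight defining $S(x;P)$ lies within distance $h-\delta$ of $x$. Hence
$$\|S(x;P)-x\|\le h-3\gamma,\qquad\text{where }\gamma=\delta w_0/3.$$
Call the first $\lfloor\varepsilon_0n\rfloor$ points of the sweep *early*. Moving them changes the empirical measure by at most $\varepsilon_0$ in total variation. By Lemma 2, if $\varepsilon_0$ is small enough, each early point $X_j$ lands within $\gamma$ of $S(X_j;P)$. It then stays there, in $C_1$, for the rest of the sweep.

Cover $\Sigma$ by finitely many balls of radius $\gamma/2$ centred in $\Sigma$. By Chernoff's bound, each contains the initial positions of at least $cn$ early points. After moving, these are within $h-\gamma$ of every point of that ball. So, for some $c_1>0$, every later point gives the early points total weight at least $c_1n$.

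Choose $0<\varepsilon<1-\varepsilon_0$ with $\varepsilon\Delta/c_1\le\delta$. By Lemma 2 and a union bound, the undrawn family is typical whenever it has at least $\varepsilon n$ points. During that period, induction shows that every updated point lands in $C_1$.

Afterwards the undrawn points have total weight at most $\varepsilon n$. Their joint weighted mean with the early points is within $\varepsilon\Delta/c_1\le\delta$ of $C_1$, so it lies in $C_2$. By induction all other points lie in $C_2$, and so does the updated point. Lemma 1 completes the proof. ∎

## Proof of Lemma 3

Write $w_{ij}=w(x_i,x_j)$ and $D_i=\sum_jw_{ij}$. Let $s_i$ be the shift that point $i$ would make if drawn. Extend $k$ by zero to a convex function on $[0,\infty)$, and put
$$L=\sum_{i<j}k(\|x_i-x_j\|^2/h^2),\qquad W=\sum_{i<j}w_{ij}\|x_i-x_j\|^2.$$
As in the proof of Proposition 1 of LST, convexity shows that updating $i$ increases $L$ by at least
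$$h^{-2}\sum_{j\ne i}w_{ij}\big(\|x_i-x_j\|^2-\|x_i+s_i-x_j\|^2\big)=h^{-2}(D_i+1)\|s_i\|^2.$$
The clocks have rate one and $0\le L\le k(0)n^2$. Therefore
$$\int_0^\infty\mathbb E\sum_iD_i\|s_i\|^2\,dt\le h^2k(0)n^2.$$

For any $o\in H$, symmetry of the weights gives $W=-\sum_iD_i\langle s_i,x_i-o\rangle$. By Cauchy–Schwarz, $W^2\le\Delta^2n^2\sum_iD_i\|s_i\|^2$. It follows that $\int_0^\infty\mathbb EW^2\,dt\le Cn^4$.

Fix a large $T$. There is a deterministic $t_0\in[T,2T]$ with $\mathbb EW(t_0)^2\le Cn^4/T$. Hence $W(t_0)\le n^2T^{-1/4}$ except with probability $CT^{-1/2}$.

With probability tending to one, the number of undrawn points at $t_0$ lies between $ne^{-2T}/2$ and $2ne^{-T}$. By Lemma 2, also with probability tending to one, $(Y_1,\dots,Y_j)$ is typical for every $j\ge ne^{-2T}/2$. On these events, each update up to $t_0$ is a convex combination of a point of $C_1$ and of drawn points. By induction, all drawn points lie in $C_1$.

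At $t_0$ there are at least $n/2$ drawn points, with mutual weights at least $g$. Their mean $z$ therefore satisfies
$$\sum_{i\text{ drawn}}\|x_i-z\|^2\le\frac{2W(t_0)}{gn}\le\frac{2nT^{-1/4}}g.$$
At most $2nT^{-1/4}/(gr^2)$ of them are farther than $r$ from $z$. Taking $T$ large proves the lemma. ∎

## Proof of Lemma 4

Divide the steps into blocks of length $\beta=\lfloor gn/4\rfloor\ge gn/8$. Consider a block starting at step $m$, and put $e=4\Delta N_m/(gn)$. We show by induction that the points of $Z$ stay within $r_m+e$ of $z$ during the block.

Only steps of the second type matter. In such a step the total weight is at least $gn/2$, and it comes from three groups:

- points of $Z$ not yet updated in the block, which lie within $r_m$ of $z$;
- points of $Z$ already updated in the block, which have share at most $1/2$ and lie within $r_m+e$ of $z$;
- points outside $Z$, which have share at most $2N_m/(gn)$ and lie within $\Delta$ of $z$.

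The new distance to $z$ is thus at most $r_m+e/2+2\Delta N_m/(gn)=r_m+e$.

For every block except the first, $N_m$ is at most the average of $N$ over the preceding block. Summing over the blocks gives
$$r_\ell\le r_0+\frac{4\Delta}{gn}\Big(N_0+\frac1\beta\sum_{m<\ell}N_m\Big),$$
which implies the claim. ∎

## Proof of Theorem 1

We first arrange, with probability bounded below, that every point but one reaches $C_2$ while the last one is far from the core. We then ask that last point to wait until the others have joined the core.

**Step 1: constants.** Since $P$ is wide, the balls $\bar B(x,h)$, $x\in\Sigma$, have empty intersection. By compactness, so do finitely many of them, with centres $f_1,\dots,f_a$. We can therefore fix $0<r\le\delta/2$ with
$$\max_l\|z-f_l\|>h+3r\qquad(z\in\mathbb R^d).\tag{3}$$
By Lemma 2, there is $j_0$ such that, with probability at least $1/2$, all initial segments of length at least $j_0$ of an independent sequence are typical. Choose an integer $q$ with $(a+j_0)\Delta/(qg)\le\delta$, and put $J=a+bq$.

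**Step 2: the last $J$ points.** Let $E_1$ be the event that both of the following hold.

- The family $Y_1,\dots,Y_J$ can be split into $a$ *candidates*, one in each $B(f_l,r)$, and $bq$ *guards*, $q$ in each $A_l$.
- The family $Y_{J+1},\dots,Y_j$ is typical for every $j$ with $J+j_0\le j\le n$.

These conditions are independent, so $\mathbb P(E_1)\ge p_0$ for some $p_0>0$ that does not depend on $n$. On $E_1$, fix a splitting by a rule that ignores the order of the $J$ points.

We claim that, on $E_1$,
$$\text{while all guards are undrawn, the weighted mean of the undrawn points, seen from any }x\in H,\text{ lies in }C_2.\tag{4}$$
The guards lie in $C_1$, and by (1) they have total weight at least $qg$. The segment $Y_{J+1},\dots,Y_j$ either has weighted mean in $C_1$ or has fewer than $j_0$ points. So the mean is a convex combination of a point of $C_1\cap H$ and a point of $H$, where the latter has share at most $(a+j_0)/(qg)$. This proves (4).

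**Step 3: an event of probability bounded below.** Choose $\eta\in(0,1/2)$ so small that
$$\frac{32\Delta}{g^2}(\eta+2\sqrt\eta)\le r,\qquad p_1:=\frac{p_0-\eta}{J!}-3\sqrt\eta>0.\tag{5}$$
Let $E_0$ be the event of Lemma 3, with its time $t_0$ and centre $z\in C_1\cap H$. Then $\bar B(z,2r)\subseteq C_2$. On $E_0\cap E_1$, by (3), some candidate is farther than $h+2r$ from $z$.

Call the order of first draws *good* if such a candidate comes last and the guards come immediately before it. Condition on the sample, on the history up to $t_0$, and on the order of first draws apart from the internal order of the last $J$ points. This determines $E_0$ and $E_1$. On $E_0$ those $J$ points are undrawn at $t_0$, for large $n$, so their internal order is uniform. Therefore
$$\mathbb P(E_0\cap E_1\cap\{\text{good order}\})\ge(p_0-\eta)/J!.$$

Let $Z_0$ consist of the drawn points within $r$ of $z$ at time $t_0$, and number the steps from that time. Let $N_m$ count the indices outside $Z_0$ that are drawn fewer than twice in the first $m$ steps. A given index needs $2n$ steps on average to be drawn twice. So on $E_0$ we have $N_0\le\eta n$, and the conditional expectation of $\sum_mN_m$ is at most $2\eta n^2$. By Markov's inequality,
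$$\mathbb P\Big(E_0\cap\Big\{\sum_mN_m>\sqrt\eta\,n^2\Big\}\Big)\le2\sqrt\eta.$$

Let $\tau$ be the time of the first draw of $Y_2$, and let $N(\tau)$ be the value of $N_m$ just after it. The stopping time $\tau$ is the second largest of $n$ independent exponential variables. Hence there is a constant $s$ with $\mathbb P(\tau<\log n-s)\le\sqrt\eta/2$ for large $n$.

The expected number of indices with fewer than two rings in $(t_0,\log n-s]$ is at most $e^{s+t_0}(1+\log n)$. Since $t_0$ is bounded, there is a constant $A$ with
$$\mathbb P(N(\tau)>A\log n)\le\sqrt\eta.$$

Let $F$ be the event that $E_0$ and $E_1$ hold, the order is good, the sum of the $N_m$ up to time $\tau$ is at most $\sqrt\eta\,n^2$, and $N(\tau)\le A\log n$. It is determined by the sample and the history up to $\tau$. The bounds above give $\mathbb P(F)\ge p_1$.

**Step 4: the trajectory on $F$.** After $t_0$, let an index join the core $Z$ whenever it is drawn at a position in $C_2$. We claim that the following holds on $F$, for as long as $Y_1$ is undrawn and the running sum of the $N_m$ is at most $2\sqrt\eta\,n^2$:
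$$\text{all drawn points lie in }C_2,\text{ and all points of }Z\text{ lie in }\bar B(z,2r).\tag{6}$$

This holds at $t_0$. Suppose that it has held so far. Then every index drawn twice since $t_0$ belongs to $Z$, so at most $N_m$ indices are outside $Z$. There are two cases for the next drawn point.

- If it lies in $C_2$, it gives weight at least $g$ to every point of $Z$. By Lemma 4 and (5), it lands in $\bar B(z,2r)$.
- If it lies outside $C_2$, it is undrawn and is neither a guard nor $Y_1$. The order is good, so all guards are still undrawn. By (4) and convexity, it lands in $C_2$.

This proves (6).

**Step 5: stranding the last point.** Condition on the history up to $\tau$, on the event $F$. At most $A\log n$ indices are outside $Z$. One is the index of $Y_1$. Each of the others lies in $C_2$ and joins $Z$ at its next draw.

The next draws of these indices occur in uniform order, so $Y_1$ comes last with probability at least $1/(A\log n)$. Also, every index is drawn within the next $\lceil n^{3/2}\rceil$ steps, except with probability at most $ne^{-\sqrt n}$. Those steps add only $O(n^{3/2}\log n)=o(n^2)$ to the sum of the $N_m$.

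When both events occur, (6) shows that all other points reach $\bar B(z,2r)$ before $Y_1$ is drawn. This ball is at distance more than $h$ from $Y_1$. Hence the other points remain in it for ever, and $Y_1$ is stranded. Since $4r<h$, Lemma 1 shows that the other points converge to a common limit. The probability of this outcome is at least
$$p_1\Big(\frac1{A\log n}-ne^{-\sqrt n}\Big)\ge\frac c{\log n}$$
for large $n$. ∎

## Proof of Proposition 2

Call the undrawn points at $\pm9/8$ *outer*, and all other points *inner*. We use the following observation and its mirror image.

Let $\rho\in\{1/3,5/12\}$, and suppose that all inner points lie in $[-\rho,\rho]$. Suppose also that there are $u$ outer points at $9/8$, and at least $12u$ points in $(1/8,\rho-1/12]$, which we call guards. Then any update lands at a position at most $\rho$.

This is clear if the updated point sees no outer point at $9/8$. Otherwise it lies in $(1/8,9/8]$ and sees every guard. The sum of $y-\rho$ over the points $y$ that it sees is then at most $u-12u/12=0$.

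The same computation applies to $P$ with $\rho=1/3$, since $P((1/8,1/4])=0.245>12\times0.01$. Every point of $H$ is within $7/8$ of $[-1/4,1/4]$. So $P$ is contracting, with $C_0=[-1/3,1/3]$. It is wide because $\Delta=9/4$. Theorem 1 gives the lower bound.

For the upper bound, put $t_*=\frac12\log n$. Up to time $t_*$, use the undrawn points of $(1/8,1/4]$ as guards. Apply Chernoff's bound to the number of undrawn points, and Hoeffding's inequality to the segments $Y_1,\dots,Y_j$ with $j\ge\sqrt n/2$. These show that there are enough guards on both sides at all times up to $t_*$, except with probability $Ce^{-c\sqrt n}$. All inner points then lie in $[-1/3,1/3]$ up to $t_*$.

After $t_*$, use as guards the points that started at $9/8$ and were drawn exactly once by $t_*$. They moved by less than $1$, so they lie in $(1/8,1/3]$ until their next draw. Their number $G$ is binomial with mean $0.01\sqrt n\,t_*$. The number $u$ of outer points at $9/8$ at time $t_*$ is binomial with mean $0.01\sqrt n$. Thus $u/G\le3/\log n$, except with probability $Ce^{-c\sqrt n}$.

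The next draws of these $u+G$ points occur in uniform order. Apply (2) to the reversed order. The probability that the remaining guards are ever fewer than twelve times the remaining outer points at $9/8$ is at most
$$\frac{13u}{u+G}\le\frac{39}{\log n}.$$
The same bound holds on the left. Outside these events, all inner points remain in $[-5/12,5/12]$. Every point is eventually inner, and Lemma 1 applies. ∎

## Proof of Theorem 2

Label each sample point *main* or *background*, according to its mixture component. "With high probability" means with probability tending to one as $d\to\infty$. Constants in this proof are absolute.

**Step 1: volumes and times.** Write $p(s)=Q(B(x,1))$ for $\|x\|=s$, so that $p=p(1.44)$. A convolution of log-concave functions is log-concave (Prékopa, 1973). Hence $p(s)$ is log-concave and, by symmetry, non-increasing.

For $s=1.44$, the set $B(x,1)\cap B(0,0.45)$ contains a ball of radius $0.005$. It is contained in a ball of radius $\sqrt{0.45^2-0.44^2}<0.1$. For $s=1.445$, it contains a ball of radius $0.0025$. Thus
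$$90^{-d}\le p\le4^{-d},\qquad p(1.445)\ge180^{-d},\qquad\eta\le3^{-d}.$$
If $1.44-d^{-1/2}\le s\le1.44$, write $1.44=(1-\lambda)s+1.445\lambda$ with $\lambda\le200d^{-1/2}$. Log-concavity gives $p\ge p(s)\,180^{-d\lambda}$, that is,
$$p(s)\le p\,e^{C\sqrt d}.\tag{7}$$

Define three times by
$$t_0=\sqrt d,\qquad npe^{-t_1}=d^3,\qquad npe^{-t_2}=e^{-d^{2/3}}.$$
Since $np\ge(10/9)^d$, we have $t_0<t_1<t_2$ for large $d$. Also $t_1\le\log n\le e^{d/100}$.

**Step 2: up to time $t_1$.** With high probability, the following two statements hold.

- (a) At all times, the undrawn main points are at least $100$ times as numerous as the undrawn background points.
- (b) When a background point is first drawn at a time $t\le t_1$, it sees at least $100$ times as many undrawn main points as undrawn background points, itself included.

By (2), statement (a) fails with probability at most $101\eta$.

For (b), condition on the position of the point and on $t$, and put $\mu=npe^{-t}\ge d^3$. The number of undrawn main points that it sees is binomial with mean at least $(1-o(1))\mu$. The number of other undrawn background points that it sees is binomial with mean at most $n\eta\,1.44^{-d}e^{-t}=o(\mu)$. By Chernoff's bound, (b) fails for this point with probability at most $2e^{-c\mu}$. The expected number of failures is therefore at most
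$$\int_0^{t_1}\eta ne^{-t}\,2e^{-cnpe^{-t}}dt\le2e^{d/100}\int_{d^3}^\infty e^{-c\mu}d\mu\longrightarrow0.$$

A point of $\bar B(0,0.46)$ sees every point of that ball. Also $(100\times0.45+1.44)/101<0.46$. By induction, (a) and (b) imply that
$$\text{up to time }t_1,\text{ all main points and all drawn points lie in }\bar B(0,0.46).\tag{8}$$

The same count at time zero holds for all background points, except with probability $2\eta ne^{-cnp}\to0$. So, with high probability, the first BMS iteration puts the whole sample in $\bar B(0,0.46)$. Lemma 1 proves the first assertion.

**Step 3: the core at time $t_0$.** Let $N$ and $N'$ be the numbers of main and background points. With high probability, $N\ge n/2$ and $N'\le2\eta n$. Let $\bar x(t)$ be the mean of the main points. By (8), a point of $\bar B(0,0.46)$ drawn before $t_1$ lands within $2N'/N$ of $\bar x$.

A draw of main point $i$ thus changes $\bar x$ by $(\bar x-x_i)/N$, plus an error $O(\eta/N)$. Since $\sum_{i\text{ main}}(\bar x-x_i)=0$, the first terms form a martingale. Given the labels, its second moment at $t_0$ is $O(t_0/N)$, and $\mathbb E\|\bar x(0)\|^2\le1/N$. The errors total $O(\eta t_0)$ with high probability. By Doob's inequality, $\sup_{t\le t_0}\|\bar x(t)\|\to0$ in probability.

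For $t\le t_1$, let the core $Z$ consist of the main points drawn at least once and the background points drawn at least twice. At $t_0$, it follows that $Z$ lies within $o(1)$ of the origin with high probability. The expected number of indices outside $Z$ at that time is at most $n(e^{-t_0}+\eta)=o(n)$.

Number the steps from $t_0$. Let $N_m$ count the indices outside $Z$ at $t_0$ that are drawn fewer than twice in the next $m$ steps. Then $\mathbb EN_0=o(n)$ and $\mathbb E\sum_mN_m=o(n^2)$. Consequently, with high probability, $|Z|\ge n/2$ at $t_0$ and
$$\text{the bound of Lemma 4, with }z=0\text{ and }g=1,\text{ is at most }0.05\text{ for every }\ell.\tag{9}$$

**Step 4: the remaining background points are far apart.** Let $V$ be the set of background points undrawn at $t_1$. Let $V'\supseteq V$ be the set of those drawn at most once by then. We have
$$\mathbb E|V|=d^3e^{d/100},\qquad\mathbb E|V'|=(1+t_1)\,\mathbb E|V|\le2d^3e^{d/50}.$$

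Write $u_j=X_j/\|X_j\|$. A background point has norm at most $1.4$ with probability $(35/36)^d\le e^{-d/36}$. Two independent uniform directions have inner product greater than $1/4$ with probability at most $e^{-d/32}$ (Ball, 1997, Lemma 2.2).

The positions are independent of the clocks. Since $1/50<1/36$ and $3/100<1/32$, a union bound shows that, with high probability,
$$\|X_j\|>1.4\quad(j\in V'),\qquad\langle u_i,u_j\rangle\le\tfrac14\quad(i\in V,\ j\in V',\ i\ne j).$$

For $j\in V'$, put
$$\Gamma_j=\{y:\|y\|\le0.46,\ \langle y,u_j\rangle>0.4\},\qquad T_j=\operatorname{conv}(\{X_j\}\cup\Gamma_j).$$
Every point $y$ seen by $X_j$ has $\langle y,u_j\rangle>0.4$. Now let $i\in V$ and $j\in V'\setminus\{i\}$. Then $\langle X_j,u_i\rangle\le0.36$, and every $y\in\Gamma_j$ satisfies
$$\langle y,u_i\rangle\le0.46/4+\sqrt{0.46^2-0.4^2}<0.36.$$
Therefore
$$X_i\text{ sees no point of }T_j\qquad(i\in V,\ j\in V'\setminus\{i\}).\tag{10}$$

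**Step 5: the rest of the trajectory.** Work on the events above. After $t_1$, a main point joins $Z$ at its first draw. A point of $V'\setminus V$ joins at its second draw. A point of $V$ joins at its second draw, provided that it saw another point at its first.

We prove by induction on the steps that $Z$ stays in $\bar B(0,0.05)$ from $t_0$ on, and that each $j\in V'$ stays in $T_j$ until it joins $Z$.

First, by (8), a point $j\in V'\setminus V$ landed in $\bar B(0,0.46)\cap B(X_j,1)\subseteq\Gamma_j$.

Next consider the first draw of a point $i\in V$. It does not see $Z$, because $\|X_i\|>1.4$. By (10), it sees no other point of $V'$. So the only other points that it can see are undrawn main points. There are two cases.

- If it sees none, it stays in place. It sees no other point later either, because the set of undrawn main points only decreases. It is stranded.
- If it sees at least one, all those it sees lie in $\Gamma_i$. It lands in $T_i$, at norm at most $(1.44+0.45)/2=0.945$.

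Finally, a point that joins $Z$ or is updated in $Z$ has norm at most $0.945$, so it sees all of $Z$. It sees at most $N_m$ points outside $Z$. Indeed, an index outside $Z$ that has been drawn twice since $t_0$ is stranded, and no other point sees it. Lemma 4 and (9) now show that the point lands in $\bar B(0,0.05)$. This completes the induction.

Every point that is not stranded eventually belongs to $Z$. By Lemma 1, these points converge to a common limit.

**Step 6: counting the stranded points.** They all belong to $V$, so with high probability there are at most $d^4e^{d/100}$ of them.

The number of background points undrawn at $t_2$ is binomial with mean $e^{d/100-d^{2/3}}$. Each has norm at least $1.44-d^{-1/2}$ with probability $1-o(1)$. Given such a position, (7) bounds the expected number of undrawn main points that it sees at $t_2$ by
$$npe^{-t_2}e^{C\sqrt d}=e^{C\sqrt d-d^{2/3}}=o(1).$$
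By Markov's inequality, with high probability all but a vanishing fraction of these background points see no undrawn main point at $t_2$. By Step 5 they are stranded. The number of stranded points is therefore $e^{d/100+o(d)}$. ∎

## Proof of Corollary 1

Each group stays in its own convex hull, so different groups never interact. Restricted to one group, each algorithm is the same algorithm on $N$ points. Under SMS the groups evolve independently, because their samples and clocks are independent.

The first and third assertions follow from Propositions 1 and 2 by a union bound. By Theorem 1, each group independently ends with a stranded point and a second cluster with probability at least $c/\log N$. This gives the second assertion. ∎
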